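# Product Instruments and a Complete Trek Rule for Parameter Identification in Semiparametric Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers who measure latent variables through indicators can rarely defend a linear form for every relation in their model. Model-implied instrumental variables need only a few equations to be linear, but it has not been known how much identifying information they leave unused. Here, we answer this question for structural equation models in which selected conditional means are partially linear and all other mechanisms are unrestricted. We derive a trek rule for the cumulants of such models and prove that it is complete when variables are finite-valued and latent variables have sufficiently many values. This gives an exact rank criterion for generic finite identifiability of any path coefficient in any recursive diagram. For a single equation in a model with covariates, latent variables and indicators, we prove that the latent-to-observed transformation identifies every generically identifiable coefficient, provided that *products* of observed variables are admitted as instruments. A product can be valid even though none of its factors is. We obtain a necessary and sufficient graphical criterion and show that deciding it is NP-complete.

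## 1 INTRODUCTION

Quantities such as ability, depression or democracy are observed only through imperfect indicators. Structural equation models (SEMs) describe both the relations among such latent variables and the way in which they are measured (Bollen, 1989). Substantive theory often says which arrows belong in the diagram. It says much less about their functional form, and linearity is usually assumed for convenience.

Model-implied instrumental variables (MIIVs) reduce this dependence on functional form (Bollen, 1996). The latent-to-observed (L2O) transformation replaces each latent variable in one equation by its scaling indicator, and the resulting equation is estimated with instruments. Ankan et al. (2023) expressed this transformation graphically and proved that MIIVs correspond to the instrumental sets of Brito and Pearl (2002). They also showed that more coefficients can be identified by transforming only part of an equation, or by conditioning on covariates. This raises the question of where such improvements end. Given the diagram and the equations that we are willing to treat as linear, which coefficients can be identified by any method at all?

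Existing criteria do not settle this question. For fully linear latent variable models there are increasingly strong sufficient conditions (Barber et al., 2022; Dong et al., 2024; Sturma and Drton, 2025; Hochsprung et al., 2026). Complete criteria are known for effects among observed variables when nothing is linear (Shpitser and Pearl, 2006), and when all these effects are linear and the errors are non-Gaussian (Tramontano et al., 2024). Evans (2018) showed that the nested Markov constraints are all the equality constraints of a discrete hidden variable model without linearity. Between these extremes, Spirtes (2013) proved that some rank constraints of linear SEMs survive partial nonlinearity.

Nonlinear instruments also have a long history. Higher cumulants identify errors-in-variables models with independent errors (Geary, 1942), and powers and products serve as instruments for nonlinear terms (Kelejian, 1971; Bollen, 1995). Closest to our instruments are the interactions used in mediation analysis (Small, 2012) and the products of possibly invalid instruments of Sun et al. (2023). These works construct valid moment conditions in particular models. Our main concern is the converse: proving that nothing else is available.

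We offer the following contributions:

- We give a trek rule for SEMs with any mixture of linear and unrestricted mechanisms, and prove that it captures all their equality constraints. An exact rank criterion for identifiability up to finitely many values follows (Section 3).
- We define model-implied *product instruments*, each of which selects its own partial L2O transformation (Section 4).
- We prove that these instruments are complete for a single equation. We derive a graphical criterion and determine its complexity (Section 5).
- We give examples in which a coefficient is identified although no ordinary instrument exists, and in which no further improvement is possible (Section 6).

## 2 BACKGROUND

In this section, we fix our notation and define the models. All proofs are in the Appendix.

### 2.1 Basic Terminology

A *diagram* is a directed acyclic graph whose nodes are observed or latent variables. We write $Pa(v)$ for the parents of $v$, and $An(N)$ for the ancestors of a set $N$, including $N$ itself. A *source* has no parents. A bi-directed arrow is represented by a latent source with two children.

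**Two-level diagrams:** Some observed sources are designated as *covariates* $Z$. Their joint distribution is arbitrary but positive, and we always condition on them. An *indicator* is any other observed variable without children. A diagram is *two-level* if every observed variable is a covariate or an indicator. This permits any recursive structure among the latent variables $L$, as well as cross-loadings and correlated errors.

**Cumulants:** The joint cumulant of $w_1,\dots,w_m$ given $Z$ is

$$\kappa(w_1,\dots,w_m\mid Z)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\Big[\prod_{p\in B}w_p\,\Big|\,Z\Big],\tag{1}$$

where $\pi$ runs over the partitions of $\{1,\dots,m\}$. Cumulants are multilinear. They vanish if the arguments split into two independent groups, and they add when independent random vectors are added.

**Monomials:** Each variable takes finitely many real values, and at least two. In a two-level diagram, a *monomial* is a product $M=Z^d\prod_{i\in F}i^{a_i}$. Here $Z^d$ is a product of powers of covariates, $F$ is a set of indicators, $a_i\geq1$, and every exponent is smaller than the number of values of its variable. The powers $i^{a_i}$ are the *indicator factors* of $M$.

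Every function of the covariates is a unique linear combination of the $Z^d$. For $F\neq\emptyset$, let $\kappa[M]$ be the coefficient of $Z^d$ in the joint cumulant of the indicator factors. We define $\kappa[M,w]$ in the same way, with $w$ as an additional argument and $F$ possibly empty. For example, without covariates, $\kappa[i,w]=\mathrm{Cov}(i,w)$. The numbers $\kappa[M]$ and the probabilities of the indicators given $Z$ are polynomial functions of each other.

### 2.2 Semiparametric Structural Equation Models

A *model* is a distribution given $Z$ that factorizes according to the diagram, and in which each of certain specified variables satisfies an *equation*

$$E[v\mid Pa(v)]=\sum_{p\in Lin(v)}\beta_{p\to v}\,p+\sum_{N\in\mathcal N(v)}g_{v,N}(N).\tag{2}$$

The sets $Lin(v)$ and $N\in\mathcal N(v)$ are given subsets of $Pa(v)$. The *free functions* $g_{v,N}$ are unknown, and they always include an intercept ($N=\emptyset$). The coefficient of an arrow from a latent variable to its *scaling indicator* is fixed to 1. The remaining path coefficients form the vector $\beta$. Nothing else is assumed. In particular, errors may be heteroskedastic, and variables without an equation depend arbitrarily on their parents.

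The *identified set* of a model consists of the vectors $\beta'$ of all models that have the same specification and the same observed distribution. These models may use any finite numbers of latent values.

To define genericity, we fix the values of the observed variables and give each latent variable $n$ states. A parameter $\theta$ lists:

- the real value of each latent state;
- the vector $\beta$ and the tables of the free functions;
- for each non-covariate and each configuration of its parents, the probabilities of all states except the first, or except the first two if the variable has an equation.

The omitted probabilities are determined by normalization and by (2). Let $\Theta_n$ be the open set on which all probabilities are positive and the values of each variable are distinct. It is nonempty: take $\beta=0$, small latent values and nearly uniform probabilities. A coefficient is *generically identified* if, for all large $n$ and Lebesgue almost every $\theta\in\Theta_n$, it is constant on the identified set.

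## 3 A COMPLETE TREK RULE

The classical trek rule describes all covariance matrices of a linear SEM (Sullivant et al., 2010), and Robeva and Seby (2021) extended it to higher cumulants under independent errors. We first give its analogue for two-level diagrams and then treat arbitrary diagrams.

### 3.1 Terms and Admissible Cumulants

We decompose the indicators into four kinds of *terms*, each with a *support* in the diagram.

| Term | Support |
|---|---|
| A covariate $v$, or a latent $v$ without an equation | $An(v)$ |
| A free function $g_{v,N}(N)$ | $An(N)$ |
| The residual $\xi_v=v-E[v\mid Pa(v)]$ of a latent $v$ with an equation | $An(v)$ |
| A *moment term* $E[i^a\mid Pa(i)]$ of an indicator $i$, where $a\geq2$ or $i$ has no equation | $An(Pa(i))$ |

Substituting the equations into each other gives, for every indicator factor $f$,

$$E[f\mid Z,L]=\sum_t\alpha_{ft}(\beta)\,t .$$

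If $f$ is the first power of an indicator with an equation, then $\alpha_{ft}$ is the total effect of $t$ along linear arrows. Otherwise the sum is a single moment term.

A *choice* $c$ for a monomial picks one term from the sum of each indicator factor. We regard $c$ as a multiset, and write $\alpha_c$ for the product of the corresponding coefficients. Let $\tau[c,d]$ be the coefficient of $Z^d$ in the joint cumulant of the members of $c$.

**Definition 1 (Admissibility).** Two members of a multiset $c$ of terms are *adjacent* if their supports share a latent variable. The pair $(c,d)$ is *admissible* if:

1. $c$ is connected under adjacency;
2. every covariate occurring in $Z^d$ lies in the support of some member; and
3. for every member $\xi_v$, the support of another member contains $v$.

**Theorem 1 (Trek rule).** *In every model on a two-level diagram, $\tau[c,d]=0$ unless $(c,d)$ is admissible. For every monomial $M$ with covariate part $Z^d$ and at least one indicator factor,*

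$$\kappa[M]=\sum_{\text{choices }c\text{ for }M}\alpha_c(\beta)\,\tau[c,d].\tag{3}$$

For instance, two residuals form an admissible multiset only if they are equal. This corresponds to the top of a trek in the classical rule.

### 3.2 Completeness

Let $r$ be the number of indicators. Let $\tau$ be the vector of all admissible $\tau[c,d]$ with $1\le|c|\leq r$, omitting the known constants for which $c$ is a single covariate. Our first main result says that these cumulants vary freely.

**Theorem 2 (Completeness of the trek rule).** *For every two-level specification there is an $n_0$ such that, for all $n\geq n_0$:*

1. *the map $\Psi:\theta\mapsto(\beta,\tau)$ is a submersion at almost every $\theta\in\Theta_n$, so that $\Psi(\Theta_n)$ contains a neighbourhood of $\Psi(\theta)$;*
2. *every nonzero polynomial in $(\beta,\tau)$ is nonzero at almost every $\theta\in\Theta_n$.*

From here on, $n\geq n_0$.

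### 3.3 Arbitrary Recursive Diagrams

In a general diagram, we split each observed non-covariate with children into two nodes, as in Richardson and Robins (2013). An indicator receives its incoming arrows, and a covariate receives its outgoing arrows. The result is a two-level diagram with the same parameter space. Its probabilities, evaluated at equal values of the two copies, are those of the original model.

By (3), the observed probabilities of every model are therefore given by an explicit polynomial map $P(\beta,\tau)$ that does not depend on $n$.

**Theorem 3 (Rank criterion).** *Consider any diagram, any set of equations (2), and a path coefficient $\beta_j$. If the column of $\beta_j$ in the Jacobian of $P$ is generically outside the span of the other columns, then for almost every $\theta$ the coefficient takes finitely many values on the identified set. Otherwise, for almost every $\theta$, it takes every value in an interval around the true one.*

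*Moreover, a polynomial vanishes on the observed distributions of all models if and only if it vanishes on the image of $P$.*

## 4 L2O TRANSFORMATION WITH PRODUCT INSTRUMENTS

We now turn to the setting of the MIIV approach, in which we commit to one equation and to the scaling indicators that it involves.

**Definition 2 (Single-equation model).** A *single-equation model* has a two-level diagram and only the following equations.

1. An outcome $y$ has an equation with linear part $\beta_1x_1+\dots+\beta_kx_k$. Each *regressor* $x_j$ is a latent variable or a covariate.
2. If $y$ is latent, its scaling indicator $y^*$ has an equation with linear part $y$. If $y$ is an indicator, then $y^*=y$.
3. Each latent regressor $x_j$ has its own scaling indicator $s_j\neq y^*$, with linear part $x_j$. The free functions of $s_j$ are its *bias terms*. A bias term depends either on covariates only or on a single latent source. No latent source occurs in bias terms of more than two of the $s_j$.

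Item 3 allows covariate effects on the scaling indicators, and any pattern of bi-directed arrows whose contributions add. The free functions of $y$ and $y^*$ may have any arguments. We call these functions, together with $\xi_y$ if $y$ is latent, the *error terms*. We write $x_j^*=s_j$ for a latent regressor and $x_j^*=x_j$ for a covariate.

**Definition 3 (Product instrument).** Let $M$ be a monomial that does not involve $y^*$, with covariate part $Z^d$. A term $t$ is *linked* to $M$ if $(c+t,d)$ is admissible for some choice $c$ for $M$, where $c+t$ is $c$ with $t$ added. We call $M$ a *product instrument* if:

1. no error term is linked to $M$; and
2. for every latent regressor $x_j$ linked to $M$, the indicator $s_j$ does not occur in $M$ and no bias term of $s_j$ is linked to $M$.

**Lemma 1.** *In every single-equation model, every product instrument $M$ satisfies*

$$\kappa[M,y^*]=\sum_{j:\ x_j\text{ linked to }M}\beta_j\,\kappa[M,x_j^*].\tag{4}$$

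Equation (4) is a partial L2O transformation in the sense of Ankan et al. (2023): only the linked regressors are replaced by their indicators. It is linear in $\beta$, and its coefficients are observable. If there are no covariates and the factors of $M$ are independent, then $\kappa[M,w]=E[w\prod_f(f-E[f])]$. In that case, (4) is the usual instrumental variable equation for a product of centred variables.

## 5 PRODUCT INSTRUMENTS ARE COMPLETE

Our second main result shows that the linear system (4) misses nothing.

**Theorem 4 (Completeness of product instruments).** *In a single-equation model, the identified set is contained in the solution set of the equations (4). For almost every $\theta$, the two sets coincide in a neighbourhood of the true $\beta$. For such $\theta$, each coefficient is either determined uniquely by (4) or takes a whole interval of values on the identified set.*

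Theorem 4 holds for any numbers of observed values, including binary items. With more values, its rank condition becomes a property of the diagram.

**Theorem 5 (Graphical criterion).** *Consider a single-equation model in which every observed variable has at least $k+2$ values. Suppose that at most three regressors are latent, or that at most one $s_j$ has a latent parent other than $x_j$. Then $\beta_j$ is generically identified if and only if $x_j$ is linked to a product instrument.*

The supposition is needed only for *bare* instruments, which are products of first powers of the $s_j$ alone. Without it, the condition is still necessary, any linked instrument that is not bare is sufficient, and Theorem 4 decides the remaining cases.

For pure scaling indicators, we can state the criterion without monomials. An indicator *touches* a set $N$ if it has a latent ancestor in $An(N)$. A covariate touches $N$ if it belongs to $An(N)$.

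**Theorem 6.** *Suppose that every $s_i$ has $x_i$ as its only parent. A latent regressor $x_j$ is linked to a product instrument if and only if there is a nonempty set $A$ of observed variables other than $y^*$ such that:*

1. *every member of $A$ touches $x_j$, and no member touches another member;*
2. *for every free function $g(N)$ of $y$ or $y^*$, some member does not touch $N$; and*
3. *if $|A|=1$, its member is neither one of the $s_i$ nor a descendant of $y$.*

*The product of the members of $A$ is then such an instrument.*

An ordinary instrument must be unrelated to *every* part of the error. Condition 2 asks only that each part be unrelated to *some* factor. This additional freedom makes the search harder.

**Theorem 7 (Complexity).** *In the setting of Theorem 6, if $y$ and $y^*$ have $m$ free functions besides their intercepts, it suffices to consider $|A|\leq\max(m,2)$. The criterion is therefore decidable in polynomial time for fixed $m$. For every $m\geq1$ there are models in which $m$ factors are needed. For unbounded $m$, deciding generic identification is NP-complete, already with one latent regressor and three-valued indicators.*

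## 6 EXAMPLES

We now illustrate a new identification, a proof of non-identification, and the role of item 3 in Definition 2. In each example $y$ is an indicator, and all observed variables have at least five values. Intercepts are left implicit.

### 6.1 Identification From Two Invalid Instruments

Let $x_1$ and $x_2$ be latent sources with a common latent child $x_3$. Let the equation of $y$ be $\beta_1x_1+\beta_2x_2+\beta_3x_3$, and suppose that only $y,s_1,s_2,s_3$ are observed. Each of these appears in the L2O equation, so there is no MIIV.

No covariance-based criterion can identify $\beta_3$ either. In the linear Gaussian version of the model, we can move variance between the residual of $x_3$ and the error of $s_3$, and then refit the equation of $y$. This preserves the observed distribution and generically changes $\beta_3$.

However, $A=\{s_1,s_2\}$ satisfies Theorem 6 for $x_3$. Writing a tilde for centring, we obtain

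$$\beta_3=\frac{E[\tilde s_1\tilde s_2\,y]}{E[\tilde s_1\tilde s_2\,s_3]}.$$

The denominator measures an interaction of $x_1$ and $x_2$ in their effect on $x_3$, whose form we need not know. The only candidates that touch $x_1$ are $s_1$ and $s_3$. They touch each other, and condition 3 excludes each of them alone. Hence $\beta_1$, and likewise $\beta_2$, is not identified.

### 6.2 Certifying That a Coefficient Is Not Identified

Consider the partial identification example of Ankan et al. (2023, Section 6.2). There are two latent sources $x_1,x_2$, with further indicators $a$ and $b$, respectively. The equation of $y$ is $\beta_1x_1+\beta_2x_2$. A latent source $u$ correlates the errors of $a$ and $s_1$.

The instrument $b$ is linked to $x_2$ but not to $x_1$, which recovers their identification of $\beta_2$. A monomial linked to $x_1$ can involve only $a$ and $s_1$. If it involves $s_1$, it violates Definition 3. If it is a power of $a$, the bias term in $u$ is linked to it. By Theorem 5, no method identifies $\beta_1$ in this single-equation model.

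Now add a covariate $z$ with arrows into $x_1$, $x_2$ and $y$. Then $b$ becomes their conditional instrument. If $z$ enters the equation of $y$ through a free function, $\beta_1$ remains unidentified. If it enters linearly, $z^2$ is an instrument linked to $x_1$, and all three coefficients are generically identified.

### 6.3 Information Beyond Instruments

Let $p,q,w,u,u_1,u_2$ be latent sources, with

$$Pa(x_1)=\{p,w\},\quad Pa(x_2)=\{q,w\},\quad Pa(a)=\{p,u_1\},\quad Pa(b)=\{q,u_2\}.$$

Let the equation of $y$ be $\beta_1x_1+\beta_2x_2$, and give each $s_j$ a non-additive bias term $h_j(u_j,u)$, contrary to Definition 2. Exchanging each $x_j$ with $h_j$ preserves adjacency. So $h_j$ is linked to a monomial whenever $x_j$ is, and no product instrument is linked to a regressor.

Nevertheless, Theorem 1 gives

$$\kappa(a,b,s_2,y)=\beta_1\,\kappa(a,b,x_1,x_2),\qquad \kappa(a,b,s_1,y)=\beta_2\,\kappa(a,b,x_1,x_2).$$

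The common factor is generically nonzero by Theorem 2, so $\beta_1/\beta_2$ is identified. Thus Theorem 4 fails for unrestricted bias terms, whereas Theorem 3 still applies.

## 7 DISCUSSION

We have described all equality constraints of SEMs that mix linear and unrestricted mechanisms. For a single equation, the identifying information reduces to a linear system. The L2O transformation is therefore complete once products are admitted as instruments, and every generically identified coefficient has a non-iterative formula.

Our completeness results concern finite-valued variables, and the $n_0$ given by our proof is large. The validity results, Theorem 1 and Lemma 1, also hold with the same proofs for continuous latent variables and indicators with finite moments. Genericity includes nonlinear mechanisms, so a product instrument can be weak or irrelevant when the true mechanisms are close to linear. Its strength can be assessed from the observable coefficients in (4). Stronger assumptions can identify more, for example independent additive errors (Geary, 1942) or injective measurement operators (Hu and Schennach, 2008).

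Several questions remain. We have not described the inequality constraints, which may bound an unidentified coefficient. The matrix in Theorem 3 is exponentially large, and the theorem does not distinguish one solution from finitely many. Finally, it would be useful to know how to combine product instruments efficiently in finite samples.

## A Proofs

### A.1 Proof of Theorem 1

The indicators are independent given $Z$ and $L$. Replacing each indicator factor $f$ by $E[f\mid Z,L]$ therefore changes none of the moments in (1). Multilinearity gives (3).

Each term is a function of its support, and supports are closed under taking ancestors. If condition 1 of Definition 1 fails, then $c$ splits into two parts whose supports share no latent variable. By the factorization, these parts are independent given $Z$, so the cumulant vanishes.

The factorization also shows that the conditional distribution of the members of $c$ depends only on the covariates in their supports. Hence $\tau[c,d]=0$ if condition 2 fails.

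If condition 3 fails for a member $\xi_v$, all other members are functions of non-descendants of $v$. Given these non-descendants, $\xi_v$ has mean zero. So every product in (1) has a vanishing factor. ∎

### A.2 Proof of Theorem 2

We first allow negative probabilities, show that $\Psi$ is then onto, and finally return to $\Theta_n$. Generating one interaction from shared latent variables follows an idea of Evans (2018, 2021). Negative probabilities are used for a related purpose by Al-Safi and Short (2013).

Let $\Theta_n^{\pm}\supseteq\Theta_n$ be the set of all parameters for which the first two states of every latent variable have different values. The formulas that define the omitted probabilities, the terms and their cumulants make $\Psi$ a rational map without poles on $\Theta_n^\pm$. Below, expectations refer to signed weights of total mass 1, and independence means that weights multiply. Cumulants still add over independent vectors, since this is an identity between formal power series.

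**Step 1: a building block.** Because Vandermonde matrices are invertible, there is a signed distribution of a pair $(U,U')$ on $\{0,\dots,r\}^2$ such that, for $0\leq a,b\leq r$,

$$E[U^aU'^b]=\begin{cases}1&\text{if }a=b\leq1,\\0&\text{otherwise.}\end{cases}$$

Take a coordinate $(c,d)$ of $\tau$, with $c=\{t_1,\dots,t_m\}$, and a real number $\gamma$. For every $p<q$ and every latent $v$ in the supports of both $t_p$ and $t_q$, take an independent copy of $(U,U')$. We say that this copy is *located* at $v$. Give $U$ to position $p$ and $U'$ to position $q$.

Give each covariate power in $Z^d$ to one position whose support contains that covariate. This is possible by condition 2. Give $\gamma$ to position 1. Let $W_p$ be the product of everything given to position $p$. The *block* contributes $W_p$ to the term $t_p$, for each $p$, and contributes nothing to other terms.

Suppose that $m\geq2$ and $\sum_p a_p\leq r$. Since $c$ is connected, $E[\prod_pW_p^{a_p}\mid Z]$ vanishes unless all $a_p$ equal 0 or all equal 1. With a formal variable $\sigma_t$ for each term, the moment generating series of the contributions is therefore

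$$1+\gamma Z^d\sigma_{t_1}\cdots\sigma_{t_m}$$

up to degree $r$. Its logarithm equals $\gamma Z^d\sigma_{t_1}\cdots\sigma_{t_m}$ up to degree $m$. Thus the cumulant of the contributions indexed by $c$ is a fixed positive multiple of $\gamma Z^d$, and all their other cumulants of order at most $m$ vanish. This conclusion also holds for $m=1$, where $W_1=\gamma Z^d$.

**Step 2: prescribing $\tau$.** Take one independent block for every coordinate of $\tau$, and define each non-covariate term as the sum of its contributions. A block changes its own coordinate, and otherwise only coordinates of higher order. Choosing the numbers $\gamma$ in order of increasing $|c|$, we can attain any prescribed $\tau$.

Each term involves only covariates in its support and pairs located in its support. By condition 3, each contribution to a residual $\xi_v$ contains one coordinate of a pair located at $v$.

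**Step 3: realizing the terms.** Fix any $\beta$. Proceeding in topological order, let a *used state* of a latent $v$ consist of used states of its latent parents, values of its covariate parents, and outcomes of the pairs located at $v$. Given its parents, $v$ copies their states and draws its own pairs.

The state of $v$ thus records all covariates in $An(v)$ and all pairs located in $An(v)$. Where several copies are recorded, we read a fixed one. The copies agree on all configurations of nonzero weight. Hence every term of Step 2 is a function of the states of the variables on which it may depend.

This defines the free functions, the moment terms, and the values of the latent variables without an equation. A latent $v$ with an equation is assigned the right side of (2) plus $\xi_v$ as its value. Equation (2) then holds, because each contribution to $\xi_v$ has a factor of mean zero that is drawn at $v$, independently of its other factors. For an indicator, all conditional moments of orders below its number of values are now prescribed. They determine a signed conditional distribution by Vandermonde inversion.

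The numbers of used states do not depend on $(\beta,\tau)$. Let $n_0$ exceed each of them by at least two. Pad every latent variable to $n$ states, with the first two unused and having values 0 and 1. Unused states receive weight zero at used parent configurations, which satisfies normalization and (2). Fill in all remaining entries of $\theta$ arbitrarily. They affect only configurations of weight zero. We have constructed $\theta\in\Theta_n^\pm$ with $\Psi(\theta)=(\beta,\tau)$.

**Step 4: conclusion.** Since $\Psi$ is onto, Sard's theorem provides a point of $\Theta_n^\pm$ where its Jacobian has full row rank. Some maximal minor is therefore a nonzero rational function of $\theta$, and it vanishes only on a null set. This proves part 1. Likewise, composing a nonzero polynomial with the surjection $\Psi$ gives a nonzero rational function, which proves part 2. ∎

### A.3 Proof of Theorem 3

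Suppose that the column of $\beta_j$ is generically outside the span of the others. Then appending the coordinate function $\beta_j$ to $P$ does not increase the generic rank of the Jacobian. By the Jacobian criterion for algebraic independence, $\beta_j$ is algebraic over the field generated by the components of $P$. So there is a polynomial identity

$$\sum_{e=0}^{D}q_e\big(P(\beta,\tau)\big)\,\beta_j^{\,e}=0$$

with $q_D\circ P\neq0$. By Theorem 2, $q_D$ is nonzero at the observed distribution of almost every $\theta$. By Theorem 1, every model with that distribution satisfies the same identity. This leaves at most $D$ values of $\beta_j$.

In the other case, the following holds outside the zero set of a nonzero polynomial. The map $P$ has locally constant rank, and the kernel of its Jacobian contains a vector with nonzero $\beta_j$-component. By the constant rank theorem, the fibre of $P$ contains a curve through $(\beta,\tau)$ with that tangent. By Theorem 2, this applies to $\Psi(\theta)$ for almost every $\theta$, and a piece of the curve around $\Psi(\theta)$ lies in $\Psi(\Theta_n)$. This gives the interval.

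Finally, a polynomial $q$ with $q\circ P=0$ vanishes on all models by Theorem 1. The converse is part 2 of Theorem 2. ∎

### A.4 Proofs of Lemma 1 and Theorem 4

In a single-equation model, the terms of $y^*$ are the regressors, with coefficients $\beta_j$, and the error terms, with coefficient 1. The terms of $s_j$ are $x_j$ and its bias terms, all with coefficient 1. Every other indicator factor has a moment term of its own. For a monomial $M$ not involving $y^*$, the trek rule reads

$$\kappa[M,y^*]=\sum_{c\text{ for }M}\Big(\sum_j\beta_j\,\tau[c+x_j,d]+\sum_{\text{error terms }t}\tau[c+t,d]\Big).\tag{5}$$

For a monomial $M'$ that does not have the first power of $y^*$ as an indicator factor, it reads

$$\kappa[M']=\sum_{c\text{ for }M'}\tau[c,d].\tag{6}$$

Apart from the first power of $y^*$, different indicator factors have no term in common. Consequently, *a choice $c$ and an exponent $d$ determine the monomial $M$ or $M'$ to which they belong*.

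**Proof of Lemma 1.** If $M$ is a product instrument, the error terms and the unlinked regressors contribute zero to (5). For a linked latent regressor, no bias term is linked, so (6) with $M'=Ms_j$ gives $\kappa[M,s_j]=\sum_c\tau[c+x_j,d]$. For a covariate regressor, this sum is $\kappa[M,x_j]$ itself. This proves (4). ∎

**Proof of Theorem 4.** The containment follows from Lemma 1. For the converse, we regard the right sides of (5) and (6) as affine functions of $\tau$, with $\beta$ replaced by a vector $\beta'$ that has no zero entry.

*Claim.* For every $M$ not involving $y^*$ that is not a product instrument, there is a direction $\Delta_M$ in $\tau$-space, independent of $\beta'$, with the following property. It changes the right side of (5) for $M$ by 1 or by some $\beta'_j$, and it changes no other right side of (5) or (6).

Write $e[c]$ for the unit vector of the coordinate $\tau[c,d]$. There are three cases.

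*Case 1: an error term $t$ is linked to $M$ through a choice $c$.* Take $\Delta_M=e[c+t]$. Only $y^*$ can supply $t$, and the remaining members determine $M$. So this coordinate occurs only in (5) for $M$, with coefficient 1.

*Case 2: a regressor $x_j$ is linked through a choice $c$, and $s_j$ occurs in $M$.* Take $\Delta_M=e[c+x_j]$. Two members of $c+x_j$ are terms of powers of $s_j$, whereas a monomial has at most one factor in $s_j$. So $y^*$ must supply one of the two, and it can only supply $x_j$. The remaining members determine $M$, and the coefficient is $\beta'_j$.

*Case 3: neither case applies.* Then some latent $x_j$ is linked, $s_j$ does not occur in $M$, and a bias term $h$ of $s_j$ is linked through a choice $c$. We show that $c$ contains no regressor and that $(c+x_j,d)$ is admissible. If $M$ has no indicator factor, then $c$ is empty and this is immediate. So assume that $c$ is nonempty.

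In a connected multiset with at least two members, every support contains a latent variable. Any bias term in it therefore has support $\{u\}$ for a latent source $u$. All members adjacent to that term have $u$ in their supports, and are adjacent to each other. Hence *deleting a bias term preserves connectedness and removes no covariate from the supports*. In particular, $(c,d)$ is admissible.

If $s_i$ occurs in $M$, then $x_i$ is adjacent to no member of $c$. Otherwise $(c+x_i,d)$ would be admissible, and Case 2 would apply. Since $x_i$ is adjacent to a copy of itself, $c$ contains no regressor.

Suppose that $x_j$ is also adjacent to no member of $c$. Take a choice $c'$ for which $c'+x_j$ is connected, and delete its bias terms. What remains is connected. It consists of $x_j$, some regressors $x_i$ with $s_i$ in $M$, and the moment terms of $M$. These moment terms also belong to $c$, so none of them is adjacent to any of these regressors. Therefore $M$ has no moment terms.

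It follows that $c+h$ consists of bias terms of distinct scaling indicators. As it is connected, they all depend on the same source. Definition 2 gives $|c|=1$, and admissibility gives $Z^d=1$. Thus $M=s_i$ for some $i$. But then $x_i$ is linked to $M$, and Case 2 applies, a contradiction.

So $x_j$ is adjacent to a member of $c$, and $(c+x_j,d)$ is admissible. Take

$$\Delta_M=e[c+x_j]-e[c+h].$$

In (6), both coordinates occur only for $M'=Ms_j$, where the changes cancel. In (5), $y^*$ must supply a regressor or an error term, and the only one present is $x_j$ in $c+x_j$. So only (5) for $M$ changes, by $\beta'_j$. This proves the claim.

For almost every $\theta$, all $\beta_j$ are nonzero and $\Psi(\Theta_n)$ contains a neighbourhood of $(\beta,\tau)=\Psi(\theta)$. Let $\beta'$ be a solution of (4) close to $\beta$. At $(\beta',\tau)$, the right sides of (6) have their observed values, since they do not involve $\beta$. So do the right sides of (5) for product instruments, by the proof of Lemma 1 and the choice of $\beta'$.

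For each other $M$, add to $\tau$ the multiple of $\Delta_M$ that restores the observed value of (5). These multiples tend to zero as $\beta'\to\beta$. For $\beta'$ close enough to $\beta$, the resulting point $(\beta',\tau')$ therefore lies in $\Psi(\Theta_n)$. The corresponding model has the same observed cumulants, and hence the same observed distribution. The last assertion of the theorem follows because the solution set of (4) is affine. ∎

### A.5 Proof of Theorem 5

If $x_j$ is linked to no product instrument, then $\beta_j$ does not occur in (4). By Theorem 4, it is not generically identified.

Conversely, let $x_j$ be linked to a product instrument $M$. The intercept is linked to the constant monomial, so $M\neq1$.

First suppose that $M$ is not bare. Then it contains a power of a covariate, a power of an indicator without an equation, or a power $s_i^a$ with $a\geq2$. Replace that exponent by each of $2,\dots,k+1$. This changes no support and no link. We obtain $k$ product instruments $M_1,\dots,M_k$ with the same set $J$ of linked latent regressors.

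Covariate regressors have coefficient zero in their equations, because $\kappa[M,z]$ is 1 for $M=z$ and 0 otherwise. By (6), the entries $\kappa[M_ls_i]$, for $l\leq k$ and $x_i\in J$, are sums over disjoint nonempty sets of coordinates of $\tau$. By Theorem 2, this $k\times|J|$ matrix has full column rank for almost every $\theta$. So the coefficients of all regressors in $J$ are identified.

If $x_j$ is a covariate, then $M$ is a power of $x_j$. The first power is an instrument with the same links, and its equation now determines $\beta_j$.

Now suppose that $M$ is bare. Since $x_i$ is linked to $s_i$, the instrument $M$ has at least two factors. Their regressors are not linked to $M$, and neither is any covariate. With at most three latent regressors, (4) thus reads $\kappa[M,y^*]=\beta_j\kappa[M,s_j]$, and the last factor is generically nonzero.

Under the alternative supposition, some factor $s_i$ has $x_i$ as its only latent parent. The moment term of $s_i^2$ then has the same latent variables in its support as $x_i$, and the bias terms of $s_i$ have none. Since $M$ contains no covariate, replacing $s_i$ by $s_i^2$ changes no link. The new instrument is not bare, so the first argument applies. ∎

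### A.6 Proof of Theorem 6

Apart from intercepts, each indicator factor of a monomial not involving $y^*$ now has a single term. Its support is the set of proper ancestors of the indicator.

Let $M$ be a product instrument linked to $x_j$. Split its indicators into components under adjacency. Each component contains an indicator that touches $x_j$, and we put one such indicator into $A$. We also put into $A$ each covariate of $M$ that is not an ancestor of an indicator of $M$. These covariates touch $x_j$, because $x_j$ is linked. Then $A$ is nonempty and satisfies condition 1.

An error term $g(N)$ is not linked to $M$. So either some component has no member touching $N$, or some covariate of $M$ lies neither in $An(N)$ nor among the ancestors of the indicators of $M$. Either way, condition 2 holds.

Suppose that $A$ consists of one indicator. Then the indicators of $M$ form one component, and their ancestors include all covariates of $M$. If the member of $A$ were $s_i$, then $x_i$ would be linked to $M$. If it were a descendant of $y$, then $\xi_y$ would be linked. Both contradict Definition 3, so condition 3 holds. It holds trivially if $A$ consists of one covariate.

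Conversely, let $A$ satisfy the three conditions, and let $M$ be its product. Since no member touches another, a latent regressor or a free function is linked to $M$ exactly when every member touches it or its argument set, respectively. So $x_j$ is linked, and no free function of $y$ or $y^*$ is. The only bias terms are intercepts, which are not linked.

If a member descended from $y$, every other member would touch it, since all members touch $x_j$. If $s_i\in A$ and $x_i$ were linked, every other member would touch $s_i$. In both cases condition 1 forces $|A|=1$, which condition 3 excludes. Hence $\xi_y$ is not linked, and $M$ is a product instrument. ∎

### A.7 Proof of Theorem 7

Given a set $A$ as in Theorem 6 with $|A|\geq2$, keep one member witnessing condition 2 for each of the $m$ functions, and keep at least two members in total. All three conditions remain true, which proves the size bound. The set $A$ can be checked in polynomial time, so Theorems 5 and 6 give membership in NP.

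For hardness, take a formula in conjunctive normal form with $m\geq1$ clauses. We build a diagram as follows.

- For each literal $\ell$, introduce a latent source $u_\ell$ and an indicator $a_\ell$, with $u_\ell\to a_\ell$.
- Give the two indicators of each pair of complementary literals a further common latent source.
- Let the latent regressor $x$ be a child of all $u_\ell$, with a scaling indicator $s$ that has no other parent.
- For each clause $C$, let $w_C$ be a latent child of all $u_\ell$ with $\ell\notin C$.
- Let $y$ be an indicator whose equation is $\beta x+\sum_Cg_C(w_C)$ plus an intercept.

All $a_\ell$ touch $x$ and $s$, so conditions 1 and 3 exclude $s$ from $A$. Condition 1 then says that $A$ contains no complementary literals. The indicator $a_\ell$ fails to touch $w_C$ exactly when $\ell\in C$. So condition 2 says that $A$ contains a literal from each clause. By Theorems 5 and 6, $\beta$ is generically identified if and only if the formula is satisfiable.

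Finally, take $m$ unit clauses on distinct variables. Every valid set $A$ then has at least $m$ members. The proof of Theorem 6 extracts such a set from the variables of any product instrument linked to $x$, so every such instrument has at least $m$ factors. ∎
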